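# On the optimal linear convergence rate of Federated Learning with spectrally equivalent Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast Federated Learning can converge when the Hessian of every client lies, at every point, between $\mathcal H_\varphi$ and $\beta\mathcal H_\varphi$ for a known strongly convex functional $\varphi$. If $\varphi$ is quadratic, $O(\sqrt\beta\log(1/\varepsilon))$ rounds of communication suffice. We prove that for general $\varphi$ the square root is lost. For two clients, in the worst case over $\varphi$ and in the limit of large dimension, the optimal error after $R$ rounds is exactly $q^R/(1-q^R)$ times the initial Bregman distance, where $q=(\beta-1)/(\beta+1)$. A nonlinear Peaceman–Rachford iteration attains this value with one vector per round. The lower bound covers all randomized protocols with unlimited local computation whose total communication is subexponential in the dimension. We also treat any number $N\ge2$ of clients whose functionals have, in addition, condition number at most $\kappa$. If $\beta$ and $\kappa$ exceed an absolute constant and the dimension is large, the optimal number of rounds is $\Theta(\min\{\beta,\sqrt\kappa\}\log(1/\varepsilon))$.

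## 1 Introduction

When training data are spread over many devices and cannot be pooled, a model has to be fitted by exchanging messages, and the number of exchanges often dominates the cost. With $N$ clients, *Federated Learning* (FL) is the problem

$$\min_{z\in\mathbb R^d}\Big\{F(z):=\frac1N\sum_{i=1}^N f_i(z)\Big\},\tag{1}$$

where $f_i$ is known only to the $i^{th}$ client. If every $f_i$ is $\lambda$-strongly convex and $L$-smooth, and $\kappa=L/\lambda$, then ProxSkip [13] reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ expected rounds. The manuscript [1] studies its deterministic counterpart, SCAFFOLD [9], as an inexact Uzawa iteration.

Two ideas in [1] motivate our work. The first, in its §5.3, is to replace the scalar multiplier step by the shifted local Hessian, in order to remove $L$ from the rate. The second is to carry estimates from quadratic to nonlinear functionals by bounding Hessians pointwise. Together they suggest measuring the difficulty of (1), as in the theory of preconditioning, by a constant of spectral equivalence:

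$$\mathcal H_\varphi(z)\le\mathcal H_{f_i}(z)\le\beta\,\mathcal H_\varphi(z)\qquad\text{for all }z\in\mathbb R^d\text{ and all }i.\tag{2}$$

Here $\mathcal H$ denotes the Hessian. The *kernel* $\varphi$ is a known functional, such as the loss on a public data set. If $\varphi$ is quadratic, a linear change of variables reduces the condition number to $\beta$, and $O(\sqrt\beta\log(1/\varepsilon))$ rounds suffice. We ask whether this remains true for a nonlinear preconditioner.

The question is central to statistical preconditioning [18, 21, 8]. The Bregman gradient method needs $O(\beta\log(1/\varepsilon))$ rounds under (2) [4, 12]. The accelerated methods in [7, 8] improve on this only up to a gain factor that depends on further properties of $\varphi$. For *additive* similarity, $\|\mathcal H_{f_i}-\mathcal H_F\|\le\delta$, the optimal complexity $\sqrt{\delta/\lambda}$ for quadratics [3] does extend to nonlinear functionals [19, 11].

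In the other direction, Dragomir, Taylor, d'Aspremont and Bolte [5] showed that Bregman first-order methods cannot be accelerated. In their model the kernel is itself a black box, and the iterates are built from linear combinations of oracle answers. (We also recall an oracle bound for the entropy kernel announced in [2], which we have not consulted and do not use.) An oracle bound does not answer the question for FL, where the kernel is fully known, a client can solve any problem involving its own functional, and messages may contain Hessians or other data.

We show that none of these resources gives acceleration, and that for two clients the following iteration is optimal. It is the Peaceman–Rachford method [17] with the identity replaced by $\nabla\varphi$, and with the parameter $\beta$ in place of the classical choice $\sqrt\beta$.

---
**Algorithm 1** Nonlinear Peaceman–Rachford iteration for two clients

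Set $z_0=0$.

**for** $k=1,\dots,R$ **do**

- Let $(i,j)=(1,2)$ if $k$ is odd, and $(i,j)=(2,1)$ if $k$ is even.
- Client $i$ sends $H_k=\beta\nabla\varphi(z_{k-1})-\nabla f_i(z_{k-1})$.
- Client $j$ solves $\nabla f_j(z_k)+\beta\nabla\varphi(z_k)=H_k$.

**end for**

---

Our lower bounds hold for suitably chosen smooth kernels. They require the dimension to exceed a constant, depending on the other parameters, times the logarithm of the number of bits or queries used.

1. For two clients, no protocol improves the error bound of Algorithm 1 by any constant factor, for any $\beta>1$ and any number of rounds (Theorems 1 and 2). For more clients, we determine the exponent of the linear rate within a factor of three.
2. For large $\beta$, order $\beta\log(1/\varepsilon)$ rounds are necessary already when $\kappa=O(\beta^2)$. Hence, up to a constant factor, no protocol beats the better of plain preconditioning and plain acceleration (Theorem 3 and Corollary 1).
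3. For methods that only evaluate derivatives of $F$, the bound of [12] for the Bregman gradient method is exactly optimal, even when the kernel is known (Theorem 4).

In §2 we fix the model and prove the upper bounds. The hard functionals are constructed in §3, and the lower bounds are proved in §4.

We write $\|\cdot\|$ for the Euclidean norm and $[M]=\{1,\dots,M\}$. Inequalities between symmetric matrices are in the semidefinite order. A smooth functional is one of class $C^\infty$. Unless a dependence is indicated, $C$ is an absolute constant that may change from line to line.

## 2 Preconditioned formulation of Federated Learning

### 2.1 Convex functionals and protocols

All $f_i$ and $\varphi$ are strongly convex and twice continuously differentiable, and $\beta>1$. Let $z_*$ minimize $F$, put $F_*=F(z_*)$, and take the origin as the starting point. The Bregman distance of a functional $h$ is

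$$D_h(y,z)=h(y)-h(z)-\langle\nabla h(z),y-z\rangle .$$

It is linear in $h$ and nonnegative for convex $h$. An inequality between Hessians therefore implies the same inequality between Bregman distances. In particular, $D_\varphi\le D_F$ under (2).

A *protocol with $R$ rounds* works as follows. All clients know $\varphi$ and $\beta$, and they share a random seed. In each round they send messages simultaneously, and everybody sees every message. A message is an arbitrary function of the sender's functional, the seed and the earlier messages. After round $R$, a client fixed in advance computes the output $\hat z$ from everything it knows.

The protocol *uses $B$ bits* if, for each seed, the list of all messages takes at most $2^B$ values. Algorithms with a server are included, because every client can repeat the server's computation.

The upper bounds rest on a form of the three-point identity used in [4, 12].

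**Lemma 1.** *Let $G$ and $h$ be convex and differentiable, with $G-h=cF$ for some $c>0$. If $\nabla G(z^+)=\nabla h(z)$, then $F(z^+)\le F(z)$ and*

$$c\,(F(z^+)-F_*)+D_G(z_*,z^+)\le D_h(z_*,z).$$

*Proof.* Expanding the definitions and using $\nabla G(z^+)=\nabla h(z)$ gives, for every $y$,

$$cF(y)-cF(z^+)=D_G(y,z^+)-D_h(y,z)+D_h(z^+,z).$$

Take $y=z$ for the first claim and $y=z_*$ for the second. □

### 2.2 Convergence analysis of the preconditioned methods

For any number of clients, one round suffices for a step of the Bregman gradient method,

$$\nabla\varphi(z_k)=\nabla\varphi(z_{k-1})-\beta^{-1}\nabla F(z_{k-1}).\tag{3}$$

If no kernel is available, a client's own functional can serve as one, as in [18]. The next algorithm draws that client at random. It uses only the following consequence of (2):

$$\mathcal H_F\le\beta\,\mathcal H_{f_j}\qquad\text{for all }j.\tag{4}$$

---
**Algorithm 2** Preconditioning by a random client

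Set $z=0$ and $n=\lceil2\beta\rceil$.

**for** each of $S$ epochs **do**

- Draw $j\in[N]$ uniformly and set $y_0=z$.
- For $\ell=0,\dots,n-1$, client $j$ solves $\nabla f_j(y_{\ell+1})=\nabla f_j(y_\ell)-\beta^{-1}\nabla F(y_\ell)$.
- Draw $\ell\in\{0,\dots,n-1\}$ uniformly and set $z=y_\ell$.

**end for**

Output the point $\hat z=y_n$ of the last epoch.

---

For $0<q<1$, we write

$$\mathcal E(q,R)=\frac{q^R}{1-q^R}.$$

Part (b) of the next theorem is due to [12] and is included for comparison.

**Theorem 1.**

*(a) Under (2) with $N=2$, Algorithm 1 satisfies $F(z_R)-F_*\le\mathcal E\big(\frac{\beta-1}{\beta+1},R\big)\,D_\varphi(z_*,0)$.*

*(b) Under (2), the iteration (3) satisfies $F(z_R)-F_*\le\mathcal E\big(1-\frac1\beta,R\big)\,D_\varphi(z_*,0)$.*

*(c) Under (4), Algorithm 2 uses at most $2\lceil2\beta\rceil S$ rounds and satisfies $\mathbb E F(\hat z)-F_*\le2^{-S}D_F(z_*,0)$.*

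*Proof.* For (a), apply Lemma 1 with $G=f_j+\beta\varphi$, $h=\beta\varphi-f_i$ and $c=2$. By (2), $h$ is convex, $D_G\ge(\beta+1)D_\varphi$ and $D_h\le(\beta-1)D_\varphi$. For (b), take $G=\beta\varphi$, $h=\beta\varphi-F$ and $c=1$. In both cases, with the stated value of $q$,

$$(1-q)(F(z_k)-F_*)+D_\varphi(z_*,z_k)\le q\,D_\varphi(z_*,z_{k-1}).$$

Multiply by $q^{-k}$ and sum over $k$. The claims follow because $F(z_k)$ is nonincreasing and $(1-q)\sum_{k=1}^Rq^{-k}=q^{-R}-1$.

For (c), take $G=\beta f_j$ and $h=\beta f_j-F$. Summing Lemma 1 over one epoch gives

$$\sum_{\ell=0}^{n-1}D_F(z_*,y_\ell)+n\,(F(y_n)-F_*)\le\beta D_{f_j}(z_*,y_0).$$

The mean of the right side over $j$ is $\beta D_F(z_*,y_0)$. Thus each epoch at least halves $\mathbb E D_F(z_*,z)$, and $\mathbb EF(y_n)-F_*\le\frac12\mathbb ED_F(z_*,y_0)$. Each step takes one round for the gradients and one for the new point. □

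## 3 Construction of the hard functionals

We construct functionals whose minimizer encodes a path in a large tree. Two groups of clients hold the pointers of alternate levels. A unit force applied at the top is passed down the path, one link per level. Chains split between two machines appear in [3]. Nearly orthogonal vectors and flat regions are standard in oracle lower bounds [14, 20], and nearly nonsmooth worst cases appear in [5].

The difficulty here is that *one* kernel must dominate the Hessians of all possible links. The sum of all links would do so, but it would absorb the force at the first level. We build a kernel that absorbs only a fraction of order $1/\beta$ per level. We first give each node its own coordinate, and then reduce the dimension.

### 3.1 One parent and its children

Fix a smooth function $\rho$ that vanishes on $(-\infty,1]$ and whose second derivative is supported in $[1,3]$, is symmetric about $2$, takes values in $[0,1]$ and has integral one. Then $0\le\rho'\le1$, and $\rho(t)\ge t-2$ with equality for $t\ge3$. Put $\rho_*(t)=1+\rho(t+4)$, so that

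$$\rho_*(t)=t+3\ \ \text{for }t\ge-1,\qquad 1\le\rho_*-\rho\le5,\qquad 0\le\rho_*'(t)-\rho'(t)\le\mathbf 1_{\{t\le3\}}.\tag{5}$$

A *star* consists of a parent coordinate $s\in\mathbb R$ and child coordinates $t\in\mathbb R^M$. Let

$$Y(t)=(3,\rho(t_1),\dots,\rho(t_M)).$$

For $j\in[M]$, let $Y_j(t)$ be obtained from $Y(t)$ by replacing the entry $3$ by $0$ and the entry $\rho(t_j)$ by $\rho_*(t_j)$. For $p\in\{1,2\}$, define

$$\tau=\|Y\|_p-3,\qquad\tau_j=\|Y_j\|_p-3 .$$

The choice $p=1$ will give the exact rate, and $p=2$ will give the sharp condition number. Both $\tau$ and $\tau_j$ are smooth and convex, since $Y$ and $Y_j$ never vanish and have smooth, nonnegative, convex entries. Moreover,

$$\tau\ge0,\qquad|\tau-\tau_j|\le8,\qquad\tau_j=t_j\ \text{ if }t_j\ge-1\text{ and }t_c\le1\text{ for all }c\ne j.\tag{6}$$

Let $w\ge32$, with $w=32$ when $p=2$, and put $\sigma(r)=w\rho(r/w)$. We need a slightly wider version of $\sigma$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[\frac12,\frac72]$ and is supported in $[\frac14,4]$. Let $\tilde\sigma$ vanish on $(-\infty,8]$ and satisfy

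$$\tilde\sigma''(r)=\sigma''(r)+8\|\rho'''\|_\infty\,w^{-2}\zeta(r/w).$$

Then $\tilde\sigma\ge\sigma$, and $\tilde\sigma$ is affine on $[4w,\infty)$ with a slope $m\in[1,1+C/w]$. Whenever $|r-r'|\le8$,

$$\sigma''(r')\le\tilde\sigma''(r),\qquad1-\sigma'(r')\le m-\tilde\sigma'(r).\tag{7}$$

The first inequality holds because $\sigma''$ is supported in $[w,3w]$ and has Lipschitz constant $\|\rho'''\|_\infty w^{-2}$. The second follows from the first by integration up to $+\infty$.

The private functional that points to child $j$, and its public counterpart, are

$$G_j(s,t)=\sigma(s-\tau_j)+\tau_j-t_j,\qquad\Psi_0(s,t)=\tilde\sigma(s-\tau)+m\tau .$$

With a sufficiently large absolute constant $C_1$, we set

$$\begin{aligned}
p=1:&\quad\mu=w^{-1/2},&&\nu=2\mu,&&\Psi=(1+\mu)\Psi_0+\sum_c\big(\rho_*(t_c)-t_c-3\big),\\
p=2:&\quad\mu=1,&&\nu=C_1,&&\Psi=2\Psi_0+C_1\tau .
\end{aligned}$$

A coordinate is called *active* if its modulus is at least one. Let $e_j$ be the unit vector of the coordinate $t_j$, and put $E_j=\mathbf 1_{\{t_j\le3\}}e_je_j^T$.

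**Lemma 2.** *The functionals $G_j$ and $\Psi$ are smooth and convex, and they vanish on $[-1,1]^{M+1}$. At every point,*

$$\mathcal H_{G_j}\le\mathcal H_\Psi+\nu E_j.\tag{8}$$

*The matrix $\mathcal H_\Psi$ is supported on the active coordinates. If there are $k$ of them, its norm is at most $C(1+k)$ for $p=1$ and at most $C$ for $p=2$.*

*Proof.* With $n=\nabla(s-\tau)$ and $n_j=\nabla(s-\tau_j)$,

$$\begin{aligned}
\mathcal H_{G_j}&=\sigma''(s-\tau_j)\,n_jn_j^T+\big(1-\sigma'(s-\tau_j)\big)\mathcal H_{\tau_j},\\
\mathcal H_{\Psi_0}&=\tilde\sigma''(s-\tau)\,nn^T+\big(m-\tilde\sigma'(s-\tau)\big)\mathcal H_\tau .
\end{aligned}\tag{9}$$

This proves convexity. On the cube we have $\tau=0$ and $\tau_j=t_j$, so both functionals vanish there. A partial derivative of $\Psi$ vanishes whenever the corresponding coordinate lies in $[-1,1]$, which gives the support statement. The norm bounds follow from $\mathcal H_\tau\le2I$, together with $\|\nabla\tau\|^2\le k$ for $p=1$ and $\|\nabla\tau\|\le1$ for $p=2$.

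It remains to prove (8). By (6) and (7), each scalar coefficient in the first line of (9) is at most the one below it.

*The case $p=1$.* Here $n-n_j=(\rho_*'-\rho')(t_j)e_j$. Hence

$$n_jn_j^T\le(1+\mu)nn^T+(1+\mu^{-1})E_j,\qquad\mathcal H_{\tau_j}\le\mathcal H_\tau+\rho_*''(t_j)e_je_j^T .$$

Since $\sigma''\le\mu^2$ and $\mu^2(1+\mu^{-1})\le\nu$, we obtain (8).

*The case $p=2$.* It suffices to show that

$$\mathcal H_{\tau_j}+(n_j-n)(n_j-n)^T\le C(\mathcal H_\tau+E_j).\tag{10}$$

Indeed, (9) and (10) give $\mathcal H_{G_j}\le2\mathcal H_{\Psi_0}+C_1(\mathcal H_\tau+E_j)$ when $C_1$ is large enough.

Put $r=\|Y\|\ge3$ and $r_j=\|Y_j\|\ge1$, so that $r\le9r_j$. The unit vectors $a=Y/r$ and $a_j=Y_j/r_j$ satisfy

$$\|a-a_j\|\le2\|Y-Y_j\|/r\le12/r .$$

Fix a direction $\xi\in\mathbb R^M$, and let $X$ and $X_j$ be the derivatives of $Y$ and $Y_j$ along $\xi$. By (5), $\|X-X_j\|^2\le\xi^TE_j\xi$. Differentiation gives $\langle\nabla\tau,\xi\rangle=\langle a,X\rangle$, $\langle\nabla\tau_j,\xi\rangle=\langle a_j,X_j\rangle$, and

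$$\begin{aligned}
\xi^T\mathcal H_\tau\xi&=\frac1r\Big(\operatorname{dist}(X,\mathbb Ra)^2+\sum_c\rho(t_c)\rho''(t_c)\xi_c^2\Big),\\
\xi^T\mathcal H_{\tau_j}\xi&\le\frac1{r_j}\Big(\operatorname{dist}(X_j,\mathbb Ra_j)^2+\sum_c\rho(t_c)\rho''(t_c)\xi_c^2\Big)+\xi^TE_j\xi .
\end{aligned}$$

Write $X=\gamma a+X_\perp$ with $X_\perp\perp a$. The first entry of $X$ is $0$ and the first entry of $a$ is $3/r$, so $|\gamma|\le r\|X_\perp\|/3$. Consequently,

$$\begin{aligned}
\operatorname{dist}(X,\mathbb Ra_j)&\le\|X_\perp\|+|\gamma|\,\|a-a_j\|\le5\|X_\perp\|,\\
|\langle a_j-a,X\rangle|&\le\tfrac12|\gamma|\,\|a-a_j\|^2+\|a-a_j\|\,\|X_\perp\|\le36\|X_\perp\|/r .
\end{aligned}$$

Replacing $X$ by $X_j$ changes $\operatorname{dist}(X,\mathbb Ra_j)$ and $\langle a_j,X\rangle$ by at most $(\xi^TE_j\xi)^{1/2}$. Since $\|X_\perp\|^2/r\le\xi^T\mathcal H_\tau\xi$, the inequality (10) follows. □

### 3.2 Reduction of the dimension

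With one coordinate per node, a message of $d$ numbers could describe a whole functional. We therefore replace the coordinates by inner products with exponentially many vectors. For $\alpha\ge1$, call a family of unit vectors *$\alpha$-incoherent* if $|\langle v,v'\rangle|\le1/(100\alpha^3)$ for any two distinct members.

**Lemma 3.** *For $n\ge2$, an $\alpha$-incoherent family of $n$ vectors exists in every dimension at least $C\alpha^6\log n$. Every $\alpha$-incoherent family has the following properties.*

*(a) Any set of at most $100\alpha^2$ members satisfies $\sum vv^T\le(1+1/\alpha)I$.*

*(b) If $\|x\|\le5\alpha$, then at most $2\|x\|^2$ members satisfy $|\langle v,x\rangle|\ge1$.*

*Proof.* Existence follows from Hoeffding's inequality and a union bound for normalized random sign vectors. By Gershgorin's theorem, the Gram matrix of $k$ members has norm at most $1+k/(100\alpha^3)$. This gives (a). If $k$ members satisfy the condition in (b), then $k\le\|x\|^2(1+k/(100\alpha^3))\le\|x\|^2+k/2$. □

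The next lemma provides one link of the chain. Its kernel $\psi$ does not depend on the pointer map $\pi$.

**Lemma 4.** *Let $p,w,\mu$ be as in §3.1, let $\alpha\ge10w$, and put $\theta=1-5w/\alpha$. There are positive numbers $\gamma_1,\gamma_2,K$, depending only on $(p,w,\alpha)$, with the following property.*

*Let $U$ be a finite set, and let $(v_u)_{u\in U}$ and $(v_{u,c})_{u\in U,c\in[M]}$ be $\alpha$-incoherent families in two Euclidean spaces. On the product of these spaces there are a smooth functional $\psi$ and, for each $\pi:U\to[M]$, a smooth functional $g_\pi$. They vanish at the origin together with their gradients, and:*

*(a) $0\le\mathcal H_{g_\pi}\le\mathcal H_\psi$ and $\mu I\le\mathcal H_\psi\le KI$ everywhere.*

*(b) At each point $(v,v')=(v_u,v_{u,\pi(u)})$,*

$$\nabla g_\pi=(v,-\theta v'),\qquad\nabla\psi=(\gamma_1v,\gamma_2v'),\qquad\psi\ge\theta .$$

*(c) If $p=1$, then $\gamma_1\to1$ and $\gamma_2\to0$ as $w\to\infty$, uniformly in $\alpha$. If $p=2$, then $\gamma_1,\gamma_2\le C$ and $K\le C\alpha$.*

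*Proof.* For a point $(x,y)$, the star of $u$ has coordinates $s_u=\langle v_u,x\rangle$ and $t_{u,c}=\langle v_{u,c},y\rangle$. Define

$$\hat g=\sum_uG_{\pi(u)}(s_u,t_u),\qquad\hat\psi=\sum_u\Psi(s_u,t_u)+\Theta(y),$$

where

$$\Theta(y)=\nu\Big(\frac{1+1/\alpha}2\|y\|^2-\sum_{u,c}\int_0^{t_{u,c}}\rho(r-2)\,dr\Big).$$

The role of $\Theta$ is to supply the terms $\nu E_j$ in (8) while having little curvature along children with $t_{u,c}$ large.

*Step 1: comparison on the ball $\|(x,y)\|\le5\alpha$.* By Lemma 3(b), at most $50\alpha^2$ coordinates are active. Only stars with an active coordinate contribute to $\mathcal H_{\hat g}$. Let $S_0$ be the set of selected children $(u,\pi(u))$ of these stars for which $t_{u,\pi(u)}\le3$. Let $S_1$ be the set of all children with $t_{u,c}>3$. The two sets are disjoint, and each has at most $50\alpha^2$ elements. Lemma 3(a), applied to their union, gives

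$$\mathcal H_\Theta\ge\nu\Big((1+1/\alpha)I-\sum_{S_1}vv^T\Big)\ge\nu\sum_{S_0}vv^T .$$

Summing (8) over the contributing stars yields

$$0\le\mathcal H_{\hat g}\le\mathcal H_{\hat\psi}\le K'I\tag{11}$$

on the ball. By Lemmas 2 and 3(a), we may take $K'=C\alpha^2$ for $p=1$ and $K'=C$ for $p=2$.

*Step 2: extension to the whole space.* Put $r=\|(x,y)\|/\alpha$. Let $\chi$ be a fixed smooth function of $r$ that equals $1$ for $r\le4$ and $0$ for $r\ge5$. Both $\hat g$ and $\hat\psi$ vanish at the origin together with their gradients. By (11), on the ball their gradients are at most $5K'\alpha$ and their values are at most $13K'\alpha^2$. Hence the Hessians of $\chi\hat g$ and $\chi\hat\psi$ have norm at most $C_2K'$ everywhere, for an absolute constant $C_2$.

Define

$$V=\frac{3C_2K'\alpha^2}{2}\int_0^r\rho(2r'-3)\,dr' .$$

This functional is smooth and convex, and it vanishes for $r\le2$. The eigenvalues of its Hessian are $3C_2K'$ times $\rho'(2r-3)$ and $\rho(2r-3)/(2r)$. Thus $\mathcal H_V\le3C_2K'I$ everywhere, and $\mathcal H_V\ge C_2K'I$ for $r\ge4$. Put

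$$\bar g=\chi\hat g+V,\qquad\bar\psi=\chi\hat\psi+3V .$$

For $r\le4$, (11) gives $0\le\mathcal H_{\bar g}\le\mathcal H_{\bar\psi}$. For $r\ge4$, we have $0\le\mathcal H_{\bar g}\le2\mathcal H_V\le\mathcal H_{\bar\psi}$. Therefore

$$g_\pi(x,y)=\frac1\alpha\bar g(\alpha x,\theta\alpha y),\qquad\psi(x,y)=\frac1\alpha\bar\psi(\alpha x,\theta\alpha y)+\frac\mu2\big(\|x\|^2+\|y\|^2\big)$$

satisfy (a) with $K=CK'\alpha+\mu$.

*Step 3: the gradients.* Let $j=\pi(u)$ and consider the point $(\alpha v_u,\theta\alpha v_{u,j})$. Near it, $\chi=1$ and $V=0$. We have $s_u=\alpha$ and $t_{u,j}=\alpha-5w$, and all other coordinates are inactive. By (6), $\tau_j=t_{u,j}$ in the star of $u$, so $\hat g=s_u-t_{u,j}-2w$ near this point. This gives $\nabla g_\pi$.

In the same star $\tau\le t_{u,j}$, so $s_u-\tau\ge5w$. Hence $\Psi_0$ equals $ms_u$ plus a constant near the point. Also $\nabla\Theta=\nu(4+\theta)v_{u,j}$. It follows that $\nabla\psi$ has the stated form, with

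$$\begin{aligned}
p=1:&\quad\gamma_1=(1+\mu)m+\mu,&&\gamma_2=\theta\nu(4+\theta)+\mu,\\
p=2:&\quad\gamma_1=2m+1,&&\gamma_2=\theta\big(C_1\partial_j\tau+\nu(4+\theta)\big)+1 .
\end{aligned}$$

Here $\partial_j\tau\in[0,1]$ depends only on $\alpha-5w$. These formulas prove (c). Finally, $\Theta\ge0$ on the ball and $\Psi\ge\Psi_0\ge\sigma(s-\tau)+\tau\ge s-2w$. Thus $\psi(v,v')\ge1-2w/\alpha\ge\theta$. □

### 3.3 The chain

Fix $R\ge1$, and let $U_k=[M]^{k+1}$ for $0\le k\le R$. A *pointer system* consists of $\pi_0\in[M]$ and maps $\pi_k:U_{k-1}\to[M]$ for $1\le k\le R$. Its path is

$$u_0=\pi_0,\qquad u_k=(u_{k-1},\pi_k(u_{k-1})).$$

Split $z\in\mathbb R^d$ into blocks $(x_0,\dots,x_R)$, and fix an $\alpha$-incoherent family $(v_u)_{u\in U_k}$ in block $k$. By Lemma 3, this is possible whenever

$$d\ge C\alpha^6R^2\log M.\tag{12}$$

Let $\psi_k$ and $g_k=g_{\pi_k}$ be the functionals of $(x_{k-1},x_k)$ given by Lemma 4. For $b>0$ with $b\theta>\gamma_2$, put

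$$\tilde q=\frac{b\theta-\gamma_2}{b+\gamma_1}\in(0,1),\qquad W_k=\frac{\tilde q^{\,k-1}}{b+\gamma_1},\qquad\Omega(x)=\frac1\alpha\rho\big(\alpha(\|x\|-1)+3\big).$$

The functional $\Omega$ is smooth and convex, vanishes near the origin, and satisfies $\mathcal H_\Omega\le\alpha I$. The kernel and the objective are

$$\varphi=\sum_{k=1}^RW_k\psi_k+\tilde q^R\,\Omega(x_R),\qquad F=\varphi+b\sum_{k=1}^RW_kg_k-\langle v_{u_0},x_0\rangle.\tag{13}$$

The kernel does not depend on the pointers. To a point $z$ we attach the list of leaves

$$\mathcal L(z)=\{u\in U_R:\langle v_u,x_R\rangle>\|x_R\|/\alpha\}.$$

It has at most $2\alpha^2$ elements: it is empty if $x_R=0$, and otherwise Lemma 3(b) applies to $\alpha x_R/\|x_R\|$.

**Lemma 5.** *The minimizer of $F$ is $z_*=(v_{u_0},\dots,v_{u_R})$, and*

$$F(0)-F_*+D_F(z_*,0)=1,\qquad\theta\sum_{k=1}^RW_k\le D_F(z_*,0)\le1-(1-1/\alpha)\tilde q^R.\tag{14}$$

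*Every $z$ with $u_R\notin\mathcal L(z)$ satisfies*

$$F(z)-F_*\ge(1-1/\alpha)^2\,\tilde q^R.\tag{15}$$

*Proof.* By Lemma 4(b), the gradient of $W_k(\psi_k+bg_k)$ at $z_*$ is $(\tilde q^{\,k-1}v_{u_{k-1}},-\tilde q^{\,k}v_{u_k})$. Also $\nabla\Omega(v_{u_R})=v_{u_R}$. These terms and the linear term cancel in every block, so $\nabla F(z_*)=0$.

We have $F(0)=0$ and $\langle\nabla F(0),z_*\rangle=-1$. This gives the identity in (14), and also

$$D_F(z_*,0)=\sum_kW_k(\psi_k+bg_k)(z_*)+\tilde q^R/\alpha .$$

The lower bound in (14) follows from $\psi_k(z_*)\ge\theta$ and $g_k\ge0$. A convex functional $h$ with $h(0)=0$ satisfies $h(z_*)\le\langle\nabla h(z_*),z_*\rangle$. The $k^{th}$ term of the sum is therefore at most $\tilde q^{\,k-1}-\tilde q^{\,k}$, which gives the upper bound.

Since $F-\tilde q^R\Omega$ is convex,

$$F(z)-F_*=D_F(z,z_*)\ge\tilde q^R D_\Omega(x_R,v_{u_R}).$$

The inequality $\rho(t)\ge\max\{t-2,0\}$ yields

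$$D_\Omega(x_R,v_{u_R})\ge\max\{\|x_R\|,1-1/\alpha\}-\langle v_{u_R},x_R\rangle .$$

If $u_R\notin\mathcal L(z)$, the right side is at least $(1-1/\alpha)^2$. □

We now distribute $F$ among $N\ge2$ clients. Form two groups, labelled $0$ and $1$, of $n=\lfloor N/2\rfloor$ clients each. A client of group $e$ receives

$$f_i=\varphi+(\beta-1)\sum_{\substack{1\le k\le R\\k\equiv e\ (\mathrm{mod}\ 2)}}W_kg_k-\mathbf 1_{\{e=0\}}\frac Nn\langle v_{u_0},x_0\rangle.\tag{16}$$

If $N$ is odd, the remaining client receives $\varphi$. By Lemma 4(a), these functionals satisfy (2). Their mean is (13) with

$$b=(\beta-1)\frac{\lfloor N/2\rfloor}N.\tag{17}$$

The functionals of group $e$ depend only on the pointers $\pi_k$ with $k\equiv e\pmod 2$.

## 4 Lower bound analysis

### 4.1 Following the pointers

The following lemma is a version of the classical bound for pointer jumping, proved by round elimination [16, 10, 6]. We include a proof because we need the exact number of rounds.

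**Lemma 6.** *Let all entries of a pointer system be independent and uniform, and let party $e\in\{0,1\}$ hold the $\pi_k$ with $k\equiv e\pmod2$. Suppose that the parties run a deterministic protocol with $R$ rounds and $B$ bits. Suppose that the party not holding $\pi_R$ then outputs a list $\mathcal L$ of at most $\ell$ leaves. Then*

$$\mathbb P(u_R\in\mathcal L)\le R\sqrt{\frac{B+R\log_2M}M}+\frac\ell M.\tag{18}$$

*Proof.* Let $J_k\in[M]$ be the last letter of $u_k$, and let $u_{-1}$ be the empty word. Let $T_k$ consist of $u_{k-1}$ and the messages of the first $k$ rounds. Then $T_k$ is obtained from $T_{k-1}$ by appending two items, each a function of $T_{k-1}$ and the input of one party. By induction, the two inputs are independent given $T_k$.

Let $\delta_k$ be the expected total variation distance between the law of $J_k$ given $T_k$ and the uniform law. Clearly $\delta_0=0$.

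Fix $k\ge1$. Let $Z$ consist of $T_{k-1}$ and the message sent in round $k$ by the holder of $\pi_k$. The other party holds $\pi_{k-1}$. By conditional independence, the law of $\pi_k$ given $T_k$ equals its law given $Z$, and the law of $J_{k-1}$ given $Z$ equals its law given $T_{k-1}$.

For $j\in[M]$, let $\Delta_j(Z)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_k(u_{k-2},j)$ given $Z$. Then

$$\delta_k=\mathbb E\,\Delta_{J_{k-1}}(Z)\le\delta_{k-1}+\frac1M\sum_j\mathbb E\,\Delta_j(Z).$$

Once $Z$ is fixed, these are $M$ distinct entries of $\pi_k$. By Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure, $2\sum_j\Delta_j(Z)^2$ is at most the relative entropy of the law of $\pi_k$ given $Z$ with respect to the uniform law. The mean of this relative entropy is at most the entropy of $Z$, and hence at most $B+R\log_2M$. The Cauchy–Schwarz inequality gives

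$$\delta_k\le\delta_{k-1}+\sqrt{(B+R\log_2M)/M}.$$

Finally, $\mathcal L$ and $J_R$ are independent given $T_R$. Thus $\mathbb P(u_R\in\mathcal L)\le\delta_R+\ell/M$. □

**Lemma 7.** *Let $B\ge2$, $0<\eta<1$ and $d\ge C\alpha^6R^2\log(\alpha RB/\eta)$. Then $M$ can be chosen so that (12) holds and the following is true. For every protocol with $R$ rounds and $B$ bits, there is an instance (16) on which the output satisfies (15) with probability at least $1-\eta$.*

*Proof.* Take $M=\lceil(C_3\alpha RB/\eta)^4\rceil$ with a large absolute constant $C_3$. Then (12) holds, and the right side of (18) with $\ell=2\alpha^2$ is at most $\eta$. Place the output client in the group that does not hold $\pi_R$. For each seed, two parties can simulate the protocol, one for each group, and output $\mathcal L(\hat z)$. Lemma 6 bounds the probability of $u_R\in\mathcal L(\hat z)$ by $\eta$, on average over pointer systems and seeds. The same bound therefore holds for some fixed pointer system, and Lemma 5 applies. □

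### 4.2 The optimal convergence rate

**Theorem 2.** *Let $\beta>1$, $N\ge2$, $R\ge1$ and $0<\eta<1$. Let $q=b/(b+1)$ with $b$ as in (17), so that $q=\frac{\beta-1}{\beta+1}$ when $N$ is even. There is a constant $\Lambda=\Lambda(\beta,N,R,\eta)$ with the following property.*

*For all $B\ge2$ and $d\ge\Lambda\log B$, there is a smooth kernel $\varphi$ on $\mathbb R^d$ such that, for every protocol with $R$ rounds and $B$ bits, there are smooth $f_1,\dots,f_N$ satisfying (2) on which, with probability at least $1-\eta$, both*

$$F(\hat z)-F_*\ge(1-\eta)\,\mathcal E(q,R)\,D_F(z_*,0)\ge(1-\eta)\,\mathcal E(q,R)\,D_\varphi(z_*,0)\tag{19}$$

*and*

$$F(\hat z)-F_*\ge(1-\eta)\,(F(0)-F_*).\tag{20}$$

*These functionals can be taken to satisfy*

$$\Lambda^{-1}I\le\mathcal H_\varphi\le\Lambda I,\qquad\nabla\varphi(0)=0,\qquad\|\nabla f_i(0)\|\le3,\qquad\|z_*\|\ge1.\tag{21}$$

*Proof.* Use the construction with $p=1$ and $\alpha=w^2$, and let $w\to\infty$. Then $\theta\to1$, and Lemma 4(c) gives $\tilde q\to q$. In particular, $b\theta>\gamma_2$ for large $w$. Moreover,

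$$\sum_{k=1}^RW_k\to\frac{1-q^R}{(1-q)(b+1)}=1-q^R .$$

By (14), $D_F(z_*,0)\to1-q^R$ and $F(0)-F_*\to q^R$. The right side of (15) also tends to $q^R$. These limits are uniform in $M$, $d$ and the pointers.

We can therefore fix $w$, depending only on $(\beta,N,R,\eta)$, so that (15) implies (19) and (20). Lemma 7 gives the claim. The bounds (21) follow from Lemma 4, (16) and $\|z_*\|^2=R+1$. □

**Remark 1.** For $N=2$, the bounds in Theorems 1(a) and 2 coincide as $\eta\to0$. Theorem 1 sends real numbers while Theorem 2 counts bits, but this makes no difference. Under (21), the maps $H_k\mapsto z_k\mapsto H_{k+1}$ have Lipschitz constants independent of $d$, and the messages are bounded. Rounding each entry of $H_k$ to a multiple of $1/d$ costs $O(d\log d)$ bits per round and changes $z_R$ by $O(d^{-1/2})$.

Consider any bit budget that is at least this amount and at most $e^{o(d)}$, and any fixed success probability in $(0,1)$. The best guarantee for $(F(\hat z)-F_*)/D_\varphi(z_*,0)$ on the class (2), (21) then tends to $\mathcal E(\frac{\beta-1}{\beta+1},R)$ as first $d\to\infty$ and then $\Lambda\to\infty$.

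**Remark 2.** For $N>2$, Theorems 1(b) and 2 place the optimal factor between $q$ and $1-1/\beta$. We have $q\ge(1-1/\beta)^2$ for even $N$, and $q\ge\frac{\beta-1}{\beta+2}\ge(1-1/\beta)^3$ for all $N$. We have not determined the exact factor for $N>2$.

**Remark 3.** By (20), condition (2) alone does not guarantee that the initial function gap can be halved in any prescribed number of rounds, even for $\beta$ arbitrarily close to one. Thus the Bregman distance in Theorem 1 cannot be replaced by $F(0)-F_*$. For quadratic $F$, the quantities $D_F(z_*,0)$ and $F(0)-F_*$ are equal.

### 4.3 Functionals with bounded condition number

The condition number in Theorem 2 grows with $R$. We now show that the obstruction is present at the smallest order of $\kappa$ allowed by accelerated gradient descent. We measure the initial error by

$$\Delta_0=F(0)-F_*+D_F(z_*,0),$$

which dominates both measures used above.

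**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\beta\ge C$, $N\ge2$, $R\ge1$, $B\ge2$ and $d\ge C\beta^6R^2\log(\beta RB)$. There is a smooth kernel $\varphi$ on $\mathbb R^d$ such that, for every protocol with $R$ rounds and $B$ bits, there are smooth $f_1,\dots,f_N$ satisfying (2) and $I\le\mathcal H_{f_i}\le C\beta^2I$ on which, with probability at least $9/10$,*

$$F(\hat z)-F_*\ge\tfrac12e^{-CR/\beta}\Delta_0 .$$

*Proof.* Use the construction with $p=2$, $w=32$ and $\alpha=\beta$. Since $b\ge(\beta-1)/3$, Lemma 4(c) gives

$$1-\tilde q=\frac{b(1-\theta)+\gamma_1+\gamma_2}{b+\gamma_1}\le\frac{160}\beta+\frac{\gamma_1+\gamma_2}b\le\frac{C'}\beta$$

for an absolute constant $C'$. For large $\beta$, we obtain $\tilde q\ge\frac12$ and $\tilde q^R\ge e^{-2C'R/\beta}$. By (14), $\Delta_0=1$. The error bound now follows from Lemma 7 with $\eta=1/10$.

It remains to bound the condition number. Let $\mathcal W$ be the diagonal matrix equal to $W_{k+1}I$ on block $k$, for $0\le k\le R$. Since $\mathcal H_{\psi_k}\ge I$ on its two blocks and $W_k$ decreases, $\mathcal H_{f_i}\ge\mathcal H_\varphi\ge\mathcal W$. In the other direction,

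$$\mathcal H_{\psi_k}+(\beta-1)\mathcal H_{g_k}\le C\beta^2I,\qquad W_k\le2W_{k+1},\qquad\tilde q^R\mathcal H_\Omega\le(b+\gamma_1)\beta\,W_{R+1}I .$$

Each block belongs to at most two links, so $\mathcal H_{f_i}\le C\beta^2\mathcal W$. Change variables to $\mathcal W^{1/2}z$. This preserves (2), the function values and the Bregman distances, and it gives the stated Hessian bounds. □

**Corollary 1.** *Let $\beta$ and $\kappa$ exceed a sufficiently large absolute constant, and let $N\ge2$ and $0<\varepsilon\le1/4$. Consider the problems that satisfy (2) and $I\le\mathcal H_{f_i}\le\kappa I$. In the worst case over kernels, the number of rounds needed to obtain $F(\hat z)-F_*\le\varepsilon\Delta_0$ with probability at least $1/2$ is*

$$\Theta\big(\min\{\beta,\sqrt\kappa\}\log(1/\varepsilon)\big).$$

*The upper bound uses one vector per client and round. The lower bound holds for all protocols with $B\ge2$ bits, once $d$ exceeds $\log B$ times a fixed polynomial in $\beta$ and $\log(1/\varepsilon)$.*

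*Proof.* Theorem 1(b) gives the upper bound $O(\beta\log(1/\varepsilon))$. The accelerated gradient method [15, §2.2] uses one round per step and satisfies

$$F(z_R)-F_*\le(1-\kappa^{-1/2})^R\big(F(0)-F_*+\tfrac12\|z_*\|^2\big)\le(1-\kappa^{-1/2})^R\Delta_0 .$$

For the lower bound, apply Theorem 3 with $\beta'=\min\{\beta,\sqrt{\kappa/C}\}$ in place of $\beta$. Its instances belong to the stated class, and every protocol with $R<(\beta'/C)\log(1/(2\varepsilon))$ fails on one of them. □

**Remark 4.** The hard functionals have bounded third derivatives. Replacing each functional $f$, including $\varphi$, by $a^2f(\cdot/a)$ leaves the Hessian bounds and relative errors unchanged and divides third derivatives by $a$. Theorem 3 therefore holds with an arbitrarily small Lipschitz constant of the Hessians, at the price of a large $\|z_*\|$. This is consistent with acceleration after an initial phase, as in [8]. Our instances are worst-case functionals, and we make no claim about empirical losses on independent samples.

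### 4.4 Methods without local solves

Finally, we consider a server that knows $\varphi$ and uses the clients only to evaluate derivatives of $F$. This is the setting of [8, 12], with parallel queries and higher derivatives also allowed.

**Theorem 4.** *Let $\beta>1$, $R\ge1$ and $0<\eta<1$. There is a constant $\Lambda=\Lambda(\beta,R,\eta)$ such that, for all $Q\ge2$ and $d\ge\Lambda\log Q$, there is a smooth kernel $\varphi$ on $\mathbb R^d$ with the following property.*

*Suppose that a randomized algorithm knows $\varphi$ and, in each of $R$ rounds, receives the values and all derivatives of $F$ at $Q$ points of its choice. Then there is a smooth $F$ with $\mathcal H_\varphi\le\mathcal H_F\le\beta\mathcal H_\varphi$ on which, with probability at least $1-\eta$,*

$$F(\hat z)-F_*\ge(1-\eta)\,\mathcal E\big(1-\tfrac1\beta,R\big)\,D_\varphi(z_*,0).$$

*Proof.* Use (13) with $b=\beta-1$, $p=1$ and $\alpha=w^2$. Then $\mathcal H_\varphi\le\mathcal H_F\le\beta\mathcal H_\varphi$, and $\tilde q\to1-1/\beta$ as $w\to\infty$. As in Theorem 2, for large $w$ it suffices to show that $u_R\notin\mathcal L(\hat z)$ with probability at least $1-\eta$.

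Recall the proof of Lemma 4. Near a point of the closed ball of radius $5\alpha$, the functional $\bar g$ depends on $\pi$ only through the stars with an active coordinate. There are at most $50\alpha^2$ of these, and the point alone determines them. Outside the ball, $\bar g$ does not depend on $\pi$.

The two parties of Lemma 6 can therefore simulate a round of queries by one round of communication, in which they send these pointer entries. The pointer $\pi_0$ is sent in the first round. The simulation uses at most $(1+50\alpha^2R^2Q)\log_2M$ bits. The right side of (18) is then at most $\eta$ for some $M$ polynomial in $\alpha,R,Q$ and $1/\eta$. Condition (12) holds for $d\ge\Lambda\log Q$, and averaging over seeds gives a fixed hard instance. □

**Remark 5.** Theorem 4 matches Theorem 1(b). For two clients and worst-case kernels, arbitrary local solves thus improve the optimal factor from $\frac{\beta-1}\beta$ to $\frac{\beta-1}{\beta+1}$. This saves at most half of the rounds.
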